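\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Non-adaptive group testing with noisy measurements: Optimal constants at small error probabilities with efficient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many non-adaptive group tests are needed to find $d$ defective items among $n$ with error probability at most $\epsilon$, when each outcome is flipped independently with a fixed probability $q\in(0,1/2)$. Throughout, $\ln n\ll d\le n^{1-\Omega(1)}$ and $\epsilon\le n^{-\Omega(1)}$. For $\epsilon=n^{-\delta}$, Chan, Che, Jaggi and Saligrama gave an explicit $\beta$ such that $\beta d\ln n$ tests suffice. We determine the best possible $\beta$ for every $\delta>0$. The lower bound holds for all test designs, and the matching algorithm decodes in $O(n\ln^2 n)$ operations. Our formula stays asymptotically exact as long as $\ln(1/\epsilon)\ll d$. We also determine the optimum for $\ln(1/\epsilon)\gg d\ln n$, where a strictly smaller constant applies. Each result is proved both when the number of defectives is known and when only the upper bound $d$ is known. In both ranges, exact knowledge halves the number of tests if $\epsilon$ is superpolynomially small.
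\end{abstract}

\section{Introduction}

In {\it group testing}, which goes back to Dorfman~\cite{Dorfman}, a population of $n$ items contains a small unknown set $\D$ of defective items. A test is applied to a pool of items and reports whether the pool meets $\D$. One wants to recover $\D$ from few tests. This paper is about the number of tests that a prescribed level of reliability costs.

Our setting has four features.
\begin{itemize}
\item {\it Non-adaptive tests:} All pools are chosen before any outcome is seen. They are otherwise unrestricted.
\item {\it Noisy measurements:} Each outcome is flipped independently with a known, fixed probability $q\in(0,1/2)$.
\item {\it Prescribed small error:} The whole set $\D$ must be recovered except with probability $\epsilon$, where $\epsilon$ is polynomially small in $n$ or smaller.
\item {\it Efficient decoding:} Our decoder runs in time nearly linear in the total size of the pools. Our lower bounds apply to all decoders.
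\end{itemize}

The main theorem of Chan, Che, Jaggi and Saligrama~\cite{CCJS} states that their algorithm NCOMP finds $d$ defectives with error probability $n^{-\delta}$ from
\begin{equation}\label{eq:old}
4.36\,(\sqrt{\delta}+\sqrt{1+\delta})^2(1-2q)^{-2}\,d\log_2 n
\end{equation}
tests. This is within a constant factor of their lower bound. Sharp constants have since been found for particular random designs, under the weaker demand that the error probability tend to zero~\cite{CS,SPEX}. Those results do not give the cost of any positive exponent $\delta$.

We find this cost exactly, over all designs, for $d=n^{\theta+o(1)}$ with $0\le\theta<1$ and $d/\ln n\to\infty$. The optimal number of tests is $(\beta^*+o(1))\,d\ln n$, where $\beta^*(q,\theta,\delta)$ is an explicit two-variable minimum (Theorem~\ref{thm:main}). For superpolynomially small $\epsilon$ the optimum is a constant times $d\ln(1/\epsilon)$. We find this constant when $\ln(1/\epsilon)\ll d$ and when $\ln(1/\epsilon)\gg d\ln n$, and the two values differ. Between these two ranges our bounds match only up to a factor depending on $q$.

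Section~\ref{sec:back} gives the model and the algorithm, and Section~\ref{sec:res} states the results. Lower bounds are proved in Section~\ref{sec:lower} and upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:num} gives a numerical example.

\subsection{Prior Work}

See~\cite{AJS} for a survey, and~\cite{CJSA} for the journal version of~\cite{CCJS}. Better constants for efficient decoders at vanishing error were obtained in~\cite{SC,SJ}. The scheme of~\cite{GW} trades tests against reliability and has very fast decoding, but its constants are unspecified.

The closest results are those of Chen and Scarlett~\cite{CS} and of Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch~\cite{SPEX}. For $0<\theta<1$, they identify the threshold for vanishing error under random designs of (nearly) constant column weight. The algorithm SPEX of~\cite{SPEX} reaches this threshold in polynomial time with a spatially coupled design. Both papers leave open a matching lower bound for arbitrary designs. Putting $\delta=0$ in our formula gives their threshold in a dual form, though we do not use this fact. At vanishing error, sharp lower bounds for all designs were proved for noiseless tests in~\cite{CGHL}, and for noisy tests with linearly many defectives in~\cite{HKSZ}.

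We borrow several ideas. Spatial coupling, the likelihood weights of our first decoding pass, and clean-up by expansion come from~\cite{CGHL,SPEX}. We add a ranking step, and an analysis showing that all other causes of failure are negligible compared with $\epsilon$. The ranking step is analyzed by Gallager's method~\cite{Gallager}, which Atia and Saligrama~\cite{AS} applied to exhaustive decoding of group tests. In the lower bounds, the use of positive correlation follows~\cite{Aldridge,CGHL}, and the removal of large tests and heavily tested items follows~\cite{CGHL,HKSZ}. The moment calculation for $\delta=\infty$ is close to one in~\cite{HKSZ}, and our change of measure is in the spirit of~\cite{VH}. The main new ingredient is a lower bound, valid for any design, on the probability that a defective item and a non-defective item are misleading {\it simultaneously}.

\section{Background}\label{sec:back}

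\subsection{Model and Notation}

A design is a list of $T$ tests, each a subset of the $n$ items. The observed outcome $\hat y_t$ of test $t$ is $\one\{t\cap\D\ne\emptyset\}$, flipped with probability $q$ independently of everything else. The decoder outputs a set $\hat\D$, and errs if $\hat\D\neq\D$. The design and the decoder may be randomized. There are two versions of the problem.
\begin{itemize}
\item In the {\it exact model}, $\D$ is a uniformly random set of size $d$.
\item In the {\it bounded model}, the error guarantee must hold for a uniformly random $\D$ of each size $d'\le d$. The algorithm is not told $d'$.
\end{itemize}
Put $L=\ln(1/\epsilon)$. All results assume that $q\in(0,1/2)$ is fixed and that, as $n\to\infty$,
\begin{equation}\label{eq:standing}
\frac{d}{\ln n}\to\infty,\qquad \frac{\ln d}{\ln n}\to\theta\in[0,1),\qquad \frac{L}{\ln n}\to\delta\in(0,\infty].
\end{equation}

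We write $h$ and $\KL(\cdot\|\cdot)$ for binary entropy and divergence in nats, $a^+=\max\{a,0\}$, and $\lambda=\ln\frac{1-q}{q}$. Let $P_x$ be the law of the outcome of a test that misses $\D$ with probability $x$, so that $P_x(0)=q+(1-2q)x$. For $s\in[1/2,1]$ define
\begin{align*}
C(x)&=h(P_x(0))-h(q), & Z_s&=q^s(1-q)^{1-s}+q^{1-s}(1-q)^s,\\
f(x,s)&=-\ln(1-x+xZ_s), & \phi(x,s)&=f(x,s)\ln(1/x).
\end{align*}
Let $Z=Z_{1/2}=2\sqrt{q(1-q)}=\min_s Z_s$ and $\phi^*=\max_{0<x<1}\phi(x,1/2)$. The two models differ only through the factor
\[
\chi(s)=s\ \text{ (exact model)},\qquad \chi(s)=1\ \text{ (bounded model)}.
\]
Set $\ell(s)=(1-s)\ln n+s\ln d+\chi(s)L$. Our bounds are stated in terms of
\begin{equation}\label{eq:T0}
T_0=d\inf_{\substack{0<x<1\\ 1/2\le s<1}}\max\left\{\frac{\ln(n/d)}{C(x)},\ \frac{\ell(s)}{\phi(x,s)}\right\},
\qquad
T_1=\frac{e\,\chi(1/2)}{\ln(1/Z)}\,dL .
\end{equation}
Since $\chi(s)\ge\chi(1/2)$ and $Z_s\ge Z$,
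\begin{equation}\label{eq:T0inf}
T_0=(1+o(1))\,\chi(1/2)\,dL/\phi^*\qquad\text{if }\delta=\infty.
\end{equation}
We use the Chernoff and Hoeffding bounds freely, including for sampling without replacement~\cite{Hoeffding}.

\subsection{Algorithms}

\noindent{\bf Sweep and Refine (SAR):}

The parameters are constants $x\in(0,1)$ and $\gamma>0$, constant positive integers $m$ and $r$, and a column weight $w$ divisible by $r$. Put $\nu=\ln(1/x)$.

Split the items into {\it groups} $G_1,\dots,G_m$ whose sizes differ by at most one. There are $m+r-1$ {\it blocks} of tests. A block has $w/r$ {\it layers}, and a layer has $Q=\lceil rd/(m\nu)\rceil$ tests. Each item of $G_a$ joins one uniformly random test in every layer of blocks $a,\dots,a+r-1$, all choices being independent. In the bounded model we add $\lceil w\sqrt d\,\rceil$ {\it counting tests}, which contain each item independently with probability $1/d$. In total,
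\begin{equation}\label{eq:count}
T=(1+o(1))\left(1+\frac{r-1}{m}\right)\frac{wd}{\nu}.
\end{equation}
Decoding has three steps.

{\it Padding.} In the exact model put $\hat d=d$. In the bounded model, let $\hat d$ be the $k\in\{0,\dots,d\}$ for which $q+(1-2q)(1-1/d)^k$ is closest to the fraction of negative counting tests. These tests are not used again.

Introduce empty groups $G_a$ for $2-r\le a\le0$ and $m<a\le m+r-1$, so that every block is used by exactly $r$ groups. Each group has a reserve of $d$ imaginary items, called {\it phantoms}. They are assigned to the existing blocks by the rule above when the design is drawn. The decoder activates $\lfloor d/m\rfloor$ phantoms in each empty group and $\lfloor (d-\hat d)/m\rfloor$ in each other group. It replaces the outcome of each test containing an active phantom by a fresh Bernoulli$(1-q)$ bit. Active phantoms thus behave like defectives. We call defectives and active phantoms {\it sources}.

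{\it Sweep.} Process $G_1,\dots,G_m$ in order. When processing $G_a$, assign a value to each test $t$ of block $a+b-1$, for $1\le b\le r$. The value is $0$ if $t$ contains an active phantom or accepted item from a group of index below $a$. Otherwise it is $\ln\big(P_0(\hat y_t)/P_{x^{b/r}}(\hat y_t)\big)$. Accept $j\in G_a$ if the values of its tests sum to at least $(\mu_r-3\gamma)w$, where
\[
\mu_r=\frac1r\sum_{b=1}^r x^{1-b/r}\,\KL\big(q\,\|\,P_{x^{b/r}}(0)\big).
\]

{\it Refinement.} For a set $A$ of items let $\Lambda_j(A)=\lambda\sum_t(2\hat y_t-1)$. The sum runs over the tests that contain $j$, but no active phantom and no item of $A\setminus\{j\}$. Start with $A$ equal to the accepted set, and update it $\lceil\log_2 d\rceil$ times. In the exact model, the new $A$ consists of the $d$ items with the largest $\Lambda_j(A)$. In the bounded model it is $\{j:\Lambda_j(A)\ge\ln(n/d)\}$. Output the final $A$.

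Each pass takes $O(nw)$ operations. We always have $w=\Theta(L)$, so decoding takes $O(nL\ln d)$ operations.

\section{Main Results}\label{sec:res}

All five theorems hold in both models, with the corresponding $\chi$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:low0}
Assume (\ref{eq:standing}) and $L=o(d)$. Every non-adaptive algorithm with error probability at most $\epsilon$ uses at least $(1-o(1))T_0$ tests.
\end{theorem}

The condition $L=o(d)$ is automatic when $\delta<\infty$. The next bound needs no upper limit on $L$.

\begin{theorem}\label{thm:low1}
Assume (\ref{eq:standing}) with $\delta=\infty$. Every non-adaptive algorithm with error probability at most $\epsilon$ uses at least $(1-o(1))T_1$ tests.
\end{theorem}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:up0}
Assume (\ref{eq:standing}) and fix $\eta>0$. For suitable parameters and large $n$, SAR has error probability at most $\epsilon$ and uses at most $(1+\eta)T_0$ tests.
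\end{theorem}

\begin{theorem}\label{thm:up1}
Assume (\ref{eq:standing}) and $L/(d\ln n)\to\infty$, and fix $\eta>0$. For suitable parameters and large $n$, SAR with its design conditioned on an event of probability $1-o(1)$ has error probability at most $\epsilon$ and uses at most $(1+\eta)T_1$ tests.
\end{theorem}

{\bf Note:} Strict convexity gives $f(x,1/2)<x\ln(1/Z)$ for $0<x<1$, so $\phi^*<\ln(1/Z)/e$. By (\ref{eq:T0inf}), $T_1$ is smaller than $T_0$ by a constant factor when $\delta=\infty$. Theorem~\ref{thm:low0} would therefore be false without some upper limit on $L$. Also, when $\delta=\infty$, both quantities are asymptotically twice as large in the bounded model as in the exact model.

Our main result replaces (\ref{eq:old}) by the optimal value.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1/2)$, $\theta\in[0,1)$ and $\delta\in(0,\infty)$. Let $d=n^{\theta+o(1)}$ with $d/\ln n\to\infty$. The least number of non-adaptive tests that permits error probability $n^{-\delta}$ is $(\beta^*+o(1))\,d\ln n$, where
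\begin{equation}\label{eq:beta}
\beta^*=\inf_{\substack{0<x<1\\1/2\le s<1}}\max\left\{\frac{1-\theta}{C(x)},\ \frac{1-s+s\theta+\chi(s)\delta}{\phi(x,s)}\right\}
\ \le\ \frac{e\,(1+\theta+2\chi(1/2)\delta)}{(1-2q)^2}.
\end{equation}
SAR achieves every constant above $\beta^*$ with $O(n\ln^2n)$ decoding operations.
\end{theorem}

In units of $d\ln n$, (\ref{eq:old}) is about $6.29(\sqrt\delta+\sqrt{1+\delta})^2(1-2q)^{-2}$. Even the simple upper estimate in (\ref{eq:beta}) is smaller for all $q$, $\theta$ and $\delta$. In the exact model it is smaller by a factor of more than $9$ for large $\delta$.

\section{Proof of lower bounds}\label{sec:lower}

We may assume $T=O(dL)$, and we may pass to subsequences. Only defective sets of size $d$, and in the bounded model also of size $d-1$, will be used. By averaging, we fix the randomness of the algorithm so that each of these error probabilities is at most $2\epsilon$.

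For a set $A$ of items, let $U_j(A)$ be the set of tests that contain $j$ and no item of $A\setminus\{j\}$. We call these the {\it private tests} of $j$, and put $u_j(A)=|U_j(A)|$.

\subsection{Tools}

Harris's inequality~\cite{Harris} says that bounded increasing functions of independent random variables have non-negative covariance. Finner's inequality~\cite{Finner} concerns non-negative functions $F_j$ of independent variables. If each variable affects at most $\Delta$ of the functions, then $\E\prod_jF_j\le\prod_j(\E F_j^{\Delta})^{1/\Delta}$. See~\cite{GLSS} for the corresponding tail bounds. The next lemma is a special case of~\cite{DDR}.

\begin{lemma}\label{lem:cx}
Let $X_1,\dots,X_k$ be indicators that are all increasing, or all decreasing, functions of the same independent variables. Let $X_1',\dots,X_k'$ be independent indicators with the same means. Then $\E g(\sum X_i)\ge\E g(\sum X_i')$ for every convex $g$.
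\end{lemma}

\noindent{\bf Proof:} Take the $X_i'$ independent of the $X_i$, and put $Y=\sum_{l<i}X_l'+\sum_{l>i}X_l$. By Harris's inequality,
\[
\E g(Y+X_i)-\E g(Y+X_i')=\mathrm{Cov}\big(X_i,\ g(Y+1)-g(Y)\big)\ge0 .
\]
Sum over $i$. \done

The following lemma will show that mixing tests of different sizes does not help.

\begin{lemma}\label{lem:concave}
Fix $\kappa>0$. For $0<x<1$ let $y_\kappa(x)$ be the unique $y\in(0,x)$ with $\KL(y\|x)=\kappa y$, and put $y_\kappa(1)=1$. Then $\psi(x)=y_\kappa(x)\ln(1/x)$ is continuous and concave on $(0,1]$.
\end{lemma}

\noindent{\bf Proof:} The solution exists and is unique because $\KL(y\|x)$ decreases to $0$ as $y$ increases to $x$. Continuity at $1$ follows from $0\le\psi(x)\le\ln(1/x)$.

For $x<1$ put $\tau=\ln\frac{1-y}{1-x}>0$ and $\omega=(e^\tau-1)/\tau>1$. Note that $(1-x)(e^\tau-1)=x-y$. Implicit differentiation gives $y'=\omega y/x>0$. Hence $\tau'\le1/(1-x)$. Also, the derivative of $\ln\omega$ with respect to $\tau$ is $1-(\omega-1)/(e^\tau-1)$, which is positive. Therefore
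\[
\frac{y''}{y'}=\frac{\omega-1}{x}+\tau'\left(1-\frac{\omega-1}{e^\tau-1}\right)
\le\frac{\omega-1}{x}+\frac1{1-x}-\frac{\omega-1}{x-y}\le\frac1{1-x}.
\]
Using $\ln(1/x)\le(1-x)/x$, we obtain
\[
\psi''=y''\ln\frac1x-\frac{2y'}{x}+\frac{y}{x^2}\le-\frac{y'}{x}+\frac{y}{x^2}=\frac{(1-\omega)y}{x^2}<0 .
\]
\done

\noindent{\bf Thinning.} Suppose $L=o(d)$, and put $\zeta=(L/d)^{1/3}$ and $p=(1-\zeta)d/n$. Let $B$ be a set of $(1-o(1))n$ items. Let $R^*$ contain each item of $B$ independently with probability $p$. The {\it thinning} $R$ of a set $A$ is obtained by drawing $k\sim\Bin(|B|,p)$ and choosing a uniform subset of $A\cap B$ of size $\min\{k,|A\cap B|\}$.

Suppose $A$ is a uniform subset of size $d$ or $d-1$ of some set of items containing $B$. By symmetry, $R$ and $R^*$ can be coupled to agree unless $k>|A\cap B|$. The mean of $|A\cap B|$ exceeds that of $k$ by at least $(1-o(1))\zeta d$. So
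\begin{equation}\label{eq:thin}
\Pr(R\ne R^*)\le e^{-\Omega(\zeta^2d)}=e^{-\omega(L)} .
\end{equation}

\subsection{Superpolynomially Small Error}

Let $b=1/\chi(1/2)$, which is $2$ in the exact model and $1$ in the bounded model. Choose a uniform set $I$ of $b$ items, and a uniform set $S$ of $d-1$ other items. If $I=\{i,j\}$, compare the defective sets $S\cup\{i\}$ and $S\cup\{j\}$. If $I=\{i\}$, compare $S\cup\{i\}$ and $S$.

The two noiseless outcome vectors differ in some number $k\le\sum_{i\in I}u_i(S)$ of places. The two conditional error probabilities sum to at least the total mass of the pointwise minimum of the two outcome laws. This mass is at least
\[
\binom{k}{\lceil k/2\rceil}q^{\lceil k/2\rceil}(1-q)^{\lfloor k/2\rfloor}\ge\frac{\sqrt q\,Z^k}{T+1}.
\]
When $\delta=\infty$ we have $\ln(T+1)=o(L)$. Averaging over $I$ and $S$ gives
\begin{equation}\label{eq:twopoint}
\E\,Z^{\sum_{i\in I}u_i(S)}\le e^{-(1-o(1))L}.
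\end{equation}

\head{Proof of Theorem~\ref{thm:low1}:}
A test of size $g\ge1$ lies in $U_i(S)$ with probability at most
\[
\frac gn\,e^{-(d-1)(g-1)/n}\le\frac1n+\frac1{e(d-1)}=\frac{1+o(1)}{ed}.
\]
By Jensen's inequality, the left side of (\ref{eq:twopoint}) is at least $Z^{(1+o(1))bT/(ed)}$. Rearranging proves the theorem. \done

\noindent{\bf Proof of Theorem~\ref{thm:low0} for $\delta=\infty$:}
Given $I$, let $B$ be its complement and let $R$ be the thinning of $S$. Then $u_i(S)\le u_i(R)$. By (\ref{eq:thin}), inequality (\ref{eq:twopoint}) also holds with $R^*$ in place of $S$.

Test $t$ misses $R^*$ with probability at most $x_t=(1-p)^{(|t|-2)^+}$. Each factor $Z^{\one\{t\cap R^*=\emptyset\}}$ is increasing in $R^*$. Harris's inequality, followed by Jensen's inequality over $I$, gives
\[
\E\,Z^{\sum_{i\in I}u_i(R^*)}\ge\E\prod_{i\in I}\prod_{t\ni i}e^{-f(x_t,1/2)}\ge\exp\Big(-\frac bn\sum_t|t|\,f(x_t,1/2)\Big).
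\]
Since $|t|\le2+p^{-1}\ln(1/x_t)$, each summand is at most $2\ln(1/Z)+\phi^*/p=(1+o(1))\phi^*n/d$. Hence $bT\phi^*/d\ge(1-o(1))L$, and (\ref{eq:T0inf}) completes the proof. \done

\subsection{Polynomially Small Error}

\noindent{\bf Proof of Theorem~\ref{thm:low0} for $\delta<\infty$:}
We may assume $T/(d\ln n)\to\beta<\infty$. It suffices to find $x\in(0,1)$ and $s\in[1/2,1)$ such that
\begin{equation}\label{eq:goal}
\beta C(x)\ge1-\theta,\qquad \beta\phi(x,s)\ge1-s+s\theta+\chi(s)\delta .
\end{equation}

\head{Step 1: Preparing the design.}
Put $g^*=(n/d)\ln^2n$. Except with probability $n^{-\omega(1)}$, every test with more than $g^*$ items contains a defective. Replace these tests by empty ones, and let the decoder use Bernoulli$(1-q)$ bits in place of their outcomes. Fix these bits by averaging. The relevant error probabilities remain $O(\epsilon)$.

Now at most $Tg^*/\ln^4n=o(n)$ items lie in more than $\ln^4n$ tests. Put each of the other items independently into a set $V_0$ with probability $1/\ln n$, and into a set $B$ otherwise. By Hoeffding's inequality, we can fix an outcome with $|B|\sim n$, $|V_0|\sim n/\ln n$, and
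\[
|t\cap V_0|\le\frac{|t\cap B|}{\ln n-1}+\sqrt{g^*}\ln n\qquad\text{for all }t.
\]
We use this $B$ for thinning, and put $x_t=(1-p)^{|t\cap B|}$. Since $p|t\cap B|\le\ln(1/x_t)$ and $n/d=n^{\Omega(1)}$, we have, uniformly in $t$,
\begin{equation}\label{eq:share}
\frac{|t\cap V_0|}{|V_0|}\le\frac{(1+o(1))\ln(1/x_t)+o(1)}{d}.
\end{equation}
Pass to a subsequence on which $T^{-1}\sum_tx_t$ converges, and call the limit $x$.

\head{Step 2: The information bound.}
Let $|\D|=d$, and let $Y'$ be the noisy outcome vector for the defective set $\D\cap B$. The actual outcomes can be simulated from $Y'$ and $\D\setminus B$. The entropy of $\D\setminus B$ is at most $(n-|B|)h(d/n)=o(d\ln n)$.

Test $t$ misses $\D\cap B$ with probability $x_t+o(1)$, uniformly in $t$, because both numbers equal $e^{-d|t\cap B|/n}+o(1)$. Fano's inequality and the concavity of $C$ now give
\[
(1-o(1))\,d\ln\frac nd\le I(\D;Y')+o(d\ln n)\le\sum_tC(x_t)+o(d\ln n)\le TC(x)+o(d\ln n).
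\]
This is the first inequality in (\ref{eq:goal}). It implies $\beta>0$ and $0<x<1$. Put $\nu=\ln(1/x)$.

\head{Step 3: Many items can have few private tests.}
For $s\in[1/2,1]$ define
\begin{gather*}
y=\frac{xZ_s}{1-x+xZ_s},\qquad z=\frac{q^{1-s}(1-q)^s}{Z_s},\\
a_0(s)=\beta\nu\big[\KL(y\|x)+y\,\KL(z\|q)\big],\qquad
a_1(s)=\beta\nu\big[\KL(y\|x)+y\,\KL(z\|1-q)\big].
\end{gather*}
Substitution gives $(1-s)\KL(z\|q)+s\KL(z\|1-q)=-\ln Z_s$ and $\KL(y\|x)-y\ln Z_s=f(x,s)$. Thus
\begin{equation}\label{eq:line}
(1-s)a_0(s)+sa_1(s)=\beta\phi(x,s).
\end{equation}

Fix $s\in[1/2,1)$ until Step 5. Then $y<x$. Put $\kappa=\KL(y\|x)/y$, so that $y_\kappa(x)=y$. Let $\bar u_j=\sum_{t\ni j}y_\kappa(x_t)$. By (\ref{eq:share}) and Lemma~\ref{lem:concave}, the average of $\bar u_j$ over $V_0$ is at most $(\beta\nu y+o(1))\ln n$. Apply Markov's inequality at $1+1/\ln n$ times this bound. We obtain $\bar u=(\beta\nu y+o(1))\ln n$ and a set $V\subseteq V_0$ with $|V|\ge n/(2\ln^2n)$, such that $\bar u_j\le\bar u$ for all $j\in V$. Put $u=\lceil\bar u+\bar u^{2/3}\rceil+1$.

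Fix $j\in V$. Let $X$ be a sum of independent Bernoulli$(x_t)$ variables, one for each $t\ni j$. Changing their means to $y_\kappa(x_t)$ gives a product law whose divergence from the original is at most $\kappa\bar u$. Under the new law, Chebyshev's inequality shows that $X\le u-1$ with probability at least $1-\bar u^{-1/3}$. By the data-processing inequality, under the original law,
\[
\Pr(X\le u-1)\ge\exp\left(-\frac{\kappa\bar u+\ln2}{1-\bar u^{-1/3}}\right).
\]
Lemma~\ref{lem:cx} gives $u\Pr(u_j(R^*)\le u)\ge\E(u-u_j(R^*))^+\ge\E(u-X)^+\ge\Pr(X\le u-1)$. So there is a number $\pi$ with
\begin{equation}\label{eq:pi}
\Pr(u_j(R^*)\le u)\ge\pi=n^{-\beta\nu\KL(y\|x)+o(1)}\qquad\text{for all }j\in V.
\end{equation}
Finally put $k=\lceil zu\rceil$, $\pi_0=\Pr(\Bin(u,q)\ge k)$ and $\pi_1=\pi_0e^{\lambda(2k-u)}$. We have $z>q$ and $\KL(z\|q)-\KL(z\|1-q)=\lambda(2z-1)$. The usual binomial estimates therefore give
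\begin{equation}\label{eq:a}
\pi\pi_0=n^{-a_0+o(1)},\qquad\pi\pi_1=n^{-a_1+o(1)}.
\end{equation}

\head{Step 4: Exchanging two items.}
We prove that
\begin{align}
\delta&\le(a_0-1)^++(a_1-\theta)^+&&\text{in the exact model},\label{eq:ex}\\
\delta&\le\max\{a_0-1,\ a_1-\theta\}&&\text{in the bounded model}.\label{eq:bd}
\end{align}

When the defective set is $A$, generate the following objects, which the decoder does not see. Let $R$ be the thinning of $A$. For each $j\in V$ toss an independent coin with success probability $\pi/\Pr(u_j(R^*)\le u)$. Let $W$ consist of the $j\in V$ whose coin succeeds and for which $u_j(R)\le u$. The law of $W$ depends on $A$ only through $A\cap B$.

Each $j\in W$ has $u_j(A)\le u$. Extend the outcomes of $U_j(A)$ to a word of exactly $u$ bits by appending independent bits. These are Bernoulli$(1-q)$ if $j\in A$ and Bernoulli$(q)$ otherwise. Let $K_j$ be the number of ones in the word.

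Define $W^*$ like $W$, with $R^*$ in place of $R$. Then $\Pr(j\in W^*)=\pi$ for each $j\in V$. If $A$ is uniform of size $d$ or $d-1$, then (\ref{eq:thin}) gives $W=W^*$ except with probability $n^{-\omega(1)}$.

Consider two experiments. In the first, $A=\D$ is uniform of size $d$, and we set
\[
N=\sum_{j\in W\cap\D}\one\{K_j\ge k\}\,e^{-2\lambda(K_j-k)}.
\]
In the second, $A=S$ is uniform of size $d-1$, and we set $J=\{j\in W\setminus S:K_j\ge k\}$.

Fix $S$ and $j\in V\setminus S$. Since $j\notin B$, the law of $W$ is the same under $A=S\cup\{j\}$ and under $A=S$. Given $j\in W$, the two laws of the outcomes together with the appended bits of $j$ differ only on the word of $j$. Their likelihood ratio is $e^{\lambda(2K_j-u)}$. Summing over $S$ and $j$, and dividing by $\binom nd$, yields
\begin{equation}\label{eq:switch}
\E\big[N\,\one\{\hat\D\ne\D\}\big]=\frac{d}{n-d+1}\cdot\frac{\pi_1}{\pi_0}\cdot\E\,\big|\{j\in J:\hat\D\ne S\cup\{j\}\}\big| .
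\end{equation}
The left side refers to the first experiment and the right side to the second.

{\it The left side.} Each item of $B$ shares a test with at most $\Delta=\lceil g^*\ln^4n\rceil$ items. Finner's inequality gives $\E e^{|W^*|/\Delta}\le e^{2\pi|V|/\Delta}$. Hence $|W|\le2\pi|V|+\Delta\ln^2n$ except with probability $n^{-\omega(1)}$.

The sets $U_j(\D)$, $j\in\D$, are disjoint. So, given $\D$ and $W$, the summands of $N$ are independent. They lie in $[0,1]$ and have mean $\pi_1$, which shows in particular that $\pi_1\le1$. Given $W$ and $\D\setminus V$, the set $\D\cap V$ is a uniform subset of $V$ of some fixed size at most $d$. Comparison with sampling with replacement gives
\[
\E[e^N\mid W]\le\E\big[(1+2\pi_1)^{|W\cap\D|}\mid W\big]\le\exp\big(2\pi_1d|W|/|V|\big).
\]
Thus, except with probability $n^{-\omega(1)}$,
\[
N\le2\pi_1d|W|/|V|+\ln^2n\le4d\pi\pi_1+O(\ln^{10}n).
\]
Since always $N\le d$, it follows that
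\begin{equation}\label{eq:left}
\E\big[N\,\one\{\hat\D\ne\D\}\big]\le n^{-\delta+(\theta-a_1)^++o(1)}.
\end{equation}

{\it The right side, exact model.} At most one $j$ satisfies $\hat\D=S\cup\{j\}$. So the last expectation in (\ref{eq:switch}) is at least $\E(|J|-1)^+$. Given $S$ and $W$, the events $\{K_j\ge k\}$ for $j\in W\setminus S$ are increasing in independent bits, and each has probability $\pi_0$. Let $M$ retain each item of $W$ independently with probability $\pi_0$. By Lemma~\ref{lem:cx}, $\E(|J|-1)^+\ge\E(|M\setminus S|-1)^+$.

Given $M$ and $S\setminus V$, each item of $V$ lies in $S$ with probability at most $d/|V|\le1/4$. By Jensen's inequality,
\[
\E(|M\setminus S|-1)^+\ge\E\big(\tfrac34|M|-1\big)^+\ge\tfrac12\,\E(|M|-1)^+ .
\]
Replace $W$ by $W^*$, at an additive cost of $n^{-\omega(1)}$. The events $\{j\in M\}$ are then increasing in $R^*$ and the coins, and each has probability $\pi\pi_0$. A second use of Lemma~\ref{lem:cx} gives
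\[
\E(|J|-1)^+\ge\tfrac12\,\E\big(\Bin(|V|,\pi\pi_0)-1\big)^+-n^{-\omega(1)}.
\]
This binomial has mean $\mu=n^{1-a_0+o(1)}$. The expectation on the right is at least $\mu/2$ if $\mu\ge2$. If $\mu<2$, it is at least the probability of the value $2$, which is $\Omega(\mu^2)$. By (\ref{eq:a}), the right side of (\ref{eq:switch}) is therefore at least $n^{\theta-a_1-(a_0-1)^+-o(1)}$. Comparison with (\ref{eq:left}) proves (\ref{eq:ex}).

{\it The right side, bounded model.} Here $\Pr(\hat\D\ne S)=O(\epsilon)$. So the last expectation in (\ref{eq:switch}) is at least $\E|J|-O(\epsilon)$, and $\E|J|\ge\frac34\E|M|=n^{1-a_0+o(1)}$. If $a_0-1\ge\delta$, then (\ref{eq:bd}) holds. Otherwise $\epsilon=o(\E|J|)$, and the right side of (\ref{eq:switch}) is at least $n^{\theta-a_1-o(1)}$. Then (\ref{eq:left}) gives $\delta\le(a_1-\theta)^+$. As $\delta>0$, this proves (\ref{eq:bd}).

\head{Step 5: Choosing $s$.}
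The functions $a_0$ and $a_1$ are continuous, so (\ref{eq:ex}) and (\ref{eq:bd}) also hold at $s=1$. There $a_1=0$, which forces $a_0(1)\ge1+\delta$. At $s=1/2$ we have $z=1/2$, so $a_0=a_1$.

Consider the exact model. If $a_0(1/2)\ge1$, take $s=1/2$. Then (\ref{eq:ex}) reads $a_0+a_1\ge1+\theta+\delta$. Otherwise take $s\in(1/2,1)$ with $a_0(s)=1$. Then (\ref{eq:ex}) gives $a_1(s)\ge\theta+\delta$.

In the bounded model, $(a_0-1)-(a_1-\theta)$ is negative at $s=1/2$ and positive at $s=1$. Take an $s$ at which it vanishes. Then (\ref{eq:bd}) gives $a_0\ge1+\delta$ and $a_1\ge\theta+\delta$.

In every case, (\ref{eq:line}) yields the second inequality in (\ref{eq:goal}). \done

\section{Proofs of upper bounds}\label{sec:upper}

\subsection{Reduction to a Gap in the Scores}

In this subsection we assume
\begin{equation}\label{eq:hyp}
w=\Theta(L),\qquad(\mu_r-6\gamma)w\ge\ln(n/d),\qquad m=1\text{ if }\delta=\infty .
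\end{equation}
All estimates are uniform in $|\D|\le d$. Put $\zeta_1=(\ln n/d)^{1/8}=o(1)$.

\begin{lemma}\label{lem:bal}
Except with probability $o(\epsilon)$, every group has $d/m+O(\zeta_1d)$ sources.
\end{lemma}

\noindent{\bf Proof:} The fraction of negative counting tests is within $\zeta_1$ of its mean, except with probability $2e^{-2wd^{1/4}}=o(\epsilon)$. This mean decreases by $\Omega(1/d)$ with each additional defective. So $\hat d=|\D|+O(\zeta_1d)$, which settles the case $m=1$. If $m>1$, then $\delta<\infty$. Each $|\D\cap G_a|$ is then within $\zeta_1d$ of its mean, except with probability $2e^{-2\zeta_1^2d}=n^{-\omega(1)}=o(\epsilon)$. \done

We call this event {\it balance}. It is determined by $\D$ and $\hat d$, which are independent of the assignments and the noise in the blocks.

Let $\Gamma(F)$ be the set of tests in the blocks that meet a set $F$ of items, and put $\gamma'=\gamma/(10\lambda)$. Say that a set $E$ {\it disturbs} item $j$ if more than $\gamma w/\lambda$ of the tests of $j$ meet $E\setminus\{j\}$.

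\begin{lemma}\label{lem:exp}
There is a constant $\alpha\in(0,1)$ such that, except with probability $o(\epsilon)$,
\begin{equation}\label{eq:exp}
|\Gamma(F)|\ge(1-\gamma')w|F|\qquad\text{whenever }|F|\le\alpha d .
\end{equation}
If (\ref{eq:exp}) holds, every set $E$ with $|E|\le\alpha d/2$ disturbs at most $|E|/4$ items.
\end{lemma}

\noindent{\bf Proof:} Reveal the $w|F|$ assignments of $F$ one at a time. Each repeats an earlier test with conditional probability at most $|F|/Q\le\alpha m\nu$. For $\alpha m\nu<1$, the probability that (\ref{eq:exp}) fails is therefore at most
\[
\sum_{k\ge1}\big(n\,2^w(\alpha m\nu)^{\gamma'w}\big)^k .
\]
Since $w=\Theta(L)$ and $L=\Omega(\ln n)$, a small enough constant $\alpha$ makes the base at most $\epsilon^2$.

The empty set disturbs no item. Suppose a non-empty $E$ disturbs $k=\lceil|E|/4\rceil$ items, and let $F$ consist of these items and $E$. Then $|F|\le5k$ and $|F|\le2|E|\le\alpha d$. Count the pairs $(j,t)$ with $j\in t\cap F$ and $|t\cap F|\ge2$. There are more than $k\gamma w/\lambda$ of them. But their number is at most $2(w|F|-|\Gamma(F)|)\le10\gamma'wk=k\gamma w/\lambda$, a contradiction. \done

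\begin{lemma}\label{lem:sweep}
Fix $\D$ and $\hat d$ for which balance holds. The probability that (\ref{eq:exp}) holds and the sweep misclassifies more than $\alpha d/2$ items is $e^{-\Omega(dw)}=o(\epsilon)$.
\end{lemma}

\noindent{\bf Proof:} Let $\xi_a(t)$ be the value that test $t$ would receive while $G_a$ is processed if all earlier groups had been classified correctly. Note that $|\xi_a(t)|\le\lambda$. For $j\in G_a$ put $\sigma_j=\sum_{t\ni j}\xi_a(t)$. Call $j$ {\it misleading} if it is defective and $\sigma_j<(\mu_r-2\gamma)w$, or if it is non-defective and $\sigma_j\ge(\mu_r-4\gamma)w$.

Let $k=\lceil2^{-m-2}\alpha d\rceil$. Fix a set $F\subseteq G_a$ of $k$ items that are all defective or all non-defective. Condition on any assignment of $F$ that satisfies the inequality in (\ref{eq:exp}). Then $X=\sum_{t\in\Gamma(F)}\xi_a(t)$ differs from $\sum_{j\in F}\sigma_j$ by at most $\gamma wk/10$.

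We make the tests independent as follows. In one layer, the numbers of sources from one group in the $Q$ tests are distributed as independent Poisson$(\nu/r)$ variables conditioned on their sum. By balance, that sum is $1+o(1)$ times its mean $Q\nu/r$. So the conditioning event has probability $e^{-o(d)}$. There are $O(w)$ pairs of a layer and a group. We may therefore drop the conditioning for any chosen groups, if we multiply probability bounds by $e^{o(dw)}$.

Suppose $F$ is non-defective, and drop the conditioning for all groups. The $\xi_a(t)$ become independent. Block $a+b-1$ is used by $r-b$ groups of index below $a$ and by $b$ other groups. Given that a test of this block has no source from the former, its outcome has law $P_{x^{b/r}}$. Hence $\E e^{\xi_a(t)}=1$. If all items of $F$ are misleading, then $X\ge(\mu_r-5\gamma)wk$. By Markov's inequality and (\ref{eq:hyp}), this has probability at most $(d/n)^ke^{-\gamma wk}$. There are at most $\binom nk\le(n/d)^ke^{O(d)}$ choices of $F$.

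Suppose $F$ is defective, and drop the conditioning for the groups of index below $a$. The outcomes on $\Gamma(F)$ are independent with law $P_0$, whatever the other assignments. So the $\xi_a(t)$, $t\in\Gamma(F)$, are independent. In block $a+b-1$ they have mean $x^{1-b/r}\KL(q\|P_{x^{b/r}}(0))$. Thus $\E X\ge(\mu_r-\gamma/10)wk$. If all items of $F$ are misleading, then $X\le\E X-\gamma wk$. By Hoeffding's inequality this has probability $e^{-\Omega(wk)}$. There are at most $2^d$ choices of $F$.

Take a union bound, using $k=\Theta(d)$ and $w\to\infty$. Outside an event of probability $e^{-\Omega(dw)}$, (\ref{eq:exp}) implies that each group has at most $2(k-1)\le2^{-m-1}\alpha d$ misleading items.

Let $E_a$ be the set of misclassified items in $G_1,\dots,G_a$, with $E_0=\emptyset$. If $E_{a-1}$ does not disturb $j\in G_a$, the sum computed for $j$ is within $\gamma w$ of $\sigma_j$. If $j$ is also not misleading, it is classified correctly. By Lemma~\ref{lem:exp} and induction,
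\[
|E_a|\le2|E_{a-1}|+2^{-m-1}\alpha d\le(2^a-1)2^{-m-1}\alpha d\le\alpha d/2 .
\]
\done

We say that there is a {\it gap} if, for all $i\in\D$ and all $j\notin\D$,
\begin{align*}
&\Lambda_i(\D)>\Lambda_j(\D)+2\gamma w&&\text{(exact model)},\\
&\Lambda_i(\D)>\ln(n/d)+\gamma w,\qquad\Lambda_j(\D)<\ln(n/d)-\gamma w&&\text{(bounded model)}.
\end{align*}
In the bounded model the condition on $j$ is required also when $\D$ is empty.

\begin{lemma}\label{lem:ref}
The probability that there is a gap and SAR errs is $o(\epsilon)$.
\end{lemma}

\noindent{\bf Proof:} By Lemmas~\ref{lem:bal}--\ref{lem:sweep}, we may assume that (\ref{eq:exp}) holds and that refinement starts with $|A\triangle\D|\le\alpha d/2$. Put $E=A\triangle\D$, and let $A'$ be the next estimate. Every item that $E$ does not disturb satisfies $|\Lambda_j(A)-\Lambda_j(\D)|\le\gamma w$.

In the bounded model, all undisturbed items are therefore classified correctly. In the exact model, every undisturbed defective ranks strictly above every undisturbed non-defective. So one of the sets $A'\setminus\D$ and $\D\setminus A'$, which have equal size, consists only of disturbed items. In both models $|A'\triangle\D|\le|E|/2$. After $\lceil\log_2d\rceil$ updates no error remains. \done

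\subsection{The Probability of a Gap}

By Lemmas~\ref{lem:bal} and~\ref{lem:ref}, it remains to bound the probability that there is no gap, for fixed $\D$ and $\hat d$ satisfying balance. Write $\Lambda_j=\Lambda_j(\D)$.

\head{Proof of Theorem~\ref{thm:up0}:}
Fix $s\in[1/2,1)$ and write $f=f(x,s)$. Suppose that (\ref{eq:hyp}) holds and that
\begin{equation}\label{eq:w}
(f-2\gamma)w\ge\ell(s).
\end{equation}
Each layer receives $(\nu+o(1))Q$ sources. So the fraction of its tests with no source tends to $x$ in probability. Also, a given defective is the only source in its test with probability $x+o(1)$. For a layer $l$ put
\[
\Phi_l=\frac1Q\sum_{t\in l}\exp\big(s\lambda(2\hat y_t-1)\,\one\{t\text{ has no source}\}\big).
\]
We have
\[
qe^{s\lambda}+(1-q)e^{-s\lambda}=Z_s=(1-q)e^{-(1-s)\lambda}+qe^{(1-s)\lambda}.
\]
Hence $\Phi_l$ is bounded and tends to $e^{-f}$ in probability, uniformly in $l$. The layers are independent, so for $j\notin\D$ and $i\in\D$,
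\[
\E e^{s\Lambda_j}=e^{-wf+o(w)},\qquad\E e^{-(1-s)\Lambda_i}=e^{-wf+o(w)}.
\]

In the bounded model, apply Markov's inequality and a union bound. The probability of no gap is at most $2n^{1-s}d^se^{\gamma w-wf+o(w)}$. By (\ref{eq:w}) this is at most $\epsilon e^{-\gamma w+o(w)}=o(\epsilon)$.

In the exact model put $\rho=(1-s)/s\in(0,1]$. Fix $i\in\D$ and a group $G_a$. Condition on the assignments of the sources and on all outcomes. This determines $\Lambda_i$. For $j\in G_a\setminus\D$, the conditional mean of $e^{s\Lambda_j}$ is $\prod_l\Phi_l$, taken over the $w$ layers of $G_a$. Since $\min\{1,v\}\le v^\rho$, the conditional probability that some such $j$ has $\Lambda_j\ge\Lambda_i-2\gamma w$ is at most
\[
\Big(n\,e^{2s\gamma w-s\Lambda_i}\prod_l\Phi_l\Big)^{\rho}\le n^\rho e^{\gamma w}\,e^{-(1-s)\Lambda_i}\prod_l\Phi_l^\rho .
\]
The expectation of the right side factors over layers. All factors are bounded above and below by positive constants. So replacing $\Phi_l$ by $e^{-f}$ changes the expectation for that layer by a factor $1+o(1)$. Summing over $i$ and $a$, and using $1+\rho=1/s$, we bound the probability of no gap by
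\[
m\,d\,n^\rho\,e^{\gamma w-wf/s+o(w)}.
\]
By (\ref{eq:w}), this too is at most $\epsilon e^{-\gamma w+o(w)}=o(\epsilon)$.

It remains to choose the parameters. From $C(v)-vC'(v)=\KL(q\|P_v(0))$ we get
\[
\frac{\mathrm d}{\mathrm d\tau}\big[x^{1-\tau}C(x^\tau)\big]=\nu\,x^{1-\tau}\,\KL\big(q\,\|\,P_{x^\tau}(0)\big).
\]
As $C(1)=0$, the Riemann sums $\mu_r$ tend to $C(x)/\nu$ when $r\to\infty$.

If $\delta<\infty$, then $T_0\sim\beta^*d\ln n$. Choose $(x,s)$ nearly optimal in (\ref{eq:beta}). Then choose $r$ large, $m$ much larger than $r$, and $\gamma$ small. Let $w$ be the least multiple of $r$ that satisfies (\ref{eq:w}) and the inequality in (\ref{eq:hyp}). Then $w=\Theta(L)$, and by (\ref{eq:count}),
\[
T=(1+o(1))\Big(1+\frac{r-1}m\Big)\,d\,\max\left\{\frac{\ln(n/d)}{\nu(\mu_r-6\gamma)},\ \frac{\ell(s)}{\nu(f-2\gamma)}\right\}\le(1+\eta)T_0 .
\]
If $\delta=\infty$, take $m=r=1$, $s=1/2$, an $x$ attaining $\phi^*$, and a small $\gamma<\mu_1/6$. Choose $w$ in the same way. The second term of the maximum dominates, and (\ref{eq:T0inf}) gives the same conclusion. \done

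\noindent{\bf Proof of Theorem~\ref{thm:up1}:}
Take $m=r=1$ and $x=1/e$, so that $Q=d$. Take $w=\lceil(1+\eta/2)T_1/d\rceil$ and a small $\gamma<\mu_1/6$. For large $n$, (\ref{eq:hyp}) holds and $T\le(1+\eta)T_1$.

Call the design {\it good} if, for every item $j$ and every set of at most $(1+\gamma)d$ other items and phantoms, at least $(1/e-\gamma)w$ tests of $j$ avoid the set. For one such choice, the $w$ tests of $j$ avoid the set independently. Each does so with probability at least $e^{-1-\gamma}-o(1)\ge1/e-\gamma/2$. There are $n^{O(d)}$ choices, and $w/(d\ln n)\to\infty$. By Hoeffding's inequality, the design is good with probability $1-o(1)$. Conditioning on this event leaves the probabilities in Lemmas~\ref{lem:bal} and~\ref{lem:ref} at $o(\epsilon)$.

Fix a good design, and $\D$ and $\hat d$ satisfying balance. There are at most $(1+\gamma)d$ sources. For $i\in\D$ and $j\notin\D$, the scores $\Lambda_i$ and $\Lambda_j$ use disjoint sets of tests, so they are independent. Each of $\E e^{-\Lambda_i/2}$ and $\E e^{\Lambda_j/2}$ is at most $Z^{(1/e-\gamma)w}$.

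Apply Markov's inequality to each pair $(i,j)$ in the exact model, and to each item in the bounded model. The probability of no gap is at most
\[
n^2e^{\gamma w}Z^{(1/e-\gamma)w/\chi(1/2)}\le\exp\big(-(1+\eta/2-O(\gamma)-o(1))L\big).
\]
This is $o(\epsilon)$ when $\gamma$ is small enough. \done

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Here $L=\delta\ln n=o(d)$ and $T_0\sim\beta^*d\ln n$. Theorems~\ref{thm:low0} and~\ref{thm:up0} give everything except the inequality in (\ref{eq:beta}). For that, take $x=1/e$ and $s=1/2$. Since $Z=\sqrt{1-(1-2q)^2}$,
\[
\phi(1/e,1/2)\ge\frac{1-Z}{e}\ge\frac{(1-2q)^2}{2e}.
\]
Since $h''\le-4$, we also have $C(x)\ge2x(1-x)(1-2q)^2\ge(1-2q)^2/e$ at $x=1/e$. Substituting these two estimates proves the inequality. \done

\section{Numerical example}\label{sec:num}

Take $q=0.1$ and $\theta=1/2$ in the exact model. Then $Z=0.6$ and $\phi^*\approx0.160$, attained near $x=0.40$. For $\epsilon=1/n$, the best choice in (\ref{eq:beta}) is $s=1/2$, and the first term of the maximum is inactive. So the optimum is about $7.8\,d\ln n$ tests. For the same parameters, the lower and upper bounds stated in~\cite{CCJS} are about $1.4\,d\ln n$ and $57\,d\ln n$.

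For smaller error probabilities, the optimum is about $3.13\,dL$ when $\ln n\ll L\ll d$, and about $2.66\,dL$ when $L\gg d\ln n$. In between, Theorems~\ref{thm:low1} and~\ref{thm:up0} place it between these two values, and we do not determine it.

\end{document}
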